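\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}

\title{\bf One Uncalibrated Visual Angle Can Determine Ambient Wind Direction in Planar Flight with Linear Drag}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flying animals and small robots must often infer the wind from angular sensors of unknown calibration. Van Breugel showed that wind direction is locally observable, at generic states, from three uncalibrated sensors and two thrust commands. We prove that in the same planar model, with positive linear drag and non-zero ground speed, one sensor and one thrust command suffice to determine the body-frame wind direction globally. The sensor reports the direction of motion through an unknown smooth tuning curve of positive slope. The wind is an unknown smooth function of time, and the body and motor parameters are unknown apart from the signs of drag and thrust. For an analytic yaw command, and a wind that is not always along the body axis, the successful flights are characterized exactly: the turning rate must not be constant, and the forward thrust must not be smooth on any interval. For the original sensor model, with wind speed and direction changing at constant rates, an explicit sum of sinusoids can serve as the thrust. Finally, with both thrusts and sensor errors of size $\varepsilon$, the best worst-case error is of exact order $\varepsilon^{(n-1)/(n+1)}$ on short turning flights, over bounded classes of models in which the wind has $n$ and the tuning curve $n+1$ bounded derivatives. An explicit estimator attains this rate with a fixed number of thrust steps and samples.
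\end{abstract}

\section{Introduction}

An insect that follows an odor plume needs to know where the wind comes from. The airflow over its body does not answer the question, because that flow also depends on the insect's own motion. The fly brain represents both airflow direction \cite{okubo} and travel direction \cite{lyu}, and it is natural to ask how much such angular signals reveal when their calibration is unknown.

The closest earlier result is due to van Breugel \cite{vb}. For a planar fly with linear drag and unknown body and motor parameters, he found that wind direction is locally observable from three signals: orientation (or its rate), airspeed angle, and direction of motion. The last two are affine functions of the tangent of the angle, with unknown coefficients. The argument is a rank computation at a test point, using selected Lie derivatives up to second order. That paper concludes that all three signals are needed, along with both forward and lateral thrust. It leaves open the construction of a reliable observer.

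Later studies developed estimators that combine the three angles \cite{anemo}, measured observability numerically along trajectories \cite{bounds}, and connected the problem to neurons that encode both airflow and optic flow \cite{may}. The idea that visual drift carries information about wind is much older \cite{kennedy,david}. In robotics, drag models are used to infer wind from calibrated motion sensors \cite{folk}. Le Bras et al.\ \cite{lebras} recover a constant current, with global convergence, from one calibrated bearing and a measured velocity. We know of no global uniqueness theorem or optimal error bound for the uncalibrated problem.

This paper supplies both, for the dynamics of \cite{vb} with positive drag coefficients, non-zero ground speed, and gains of known sign. The main result, Theorem~\ref{thm:main}, uses only the visual angle and forward thrust. It replaces generic local observability by global uniqueness from a single flight, and it allows the tuning curve and the wind history to be unknown smooth functions. For an analytic yaw command, its conditions (non-constant turning rate and nowhere smooth thrust) are also necessary, unless the wind always lies along the body axis. An uncalibrated compass is needed only to express the answer in world coordinates. In particular, the sensor and actuator requirements reported in \cite{vb} do not persist once all Lie derivatives are used.

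With both thrusts we obtain an explicit inversion (Theorem~\ref{thm:two}), whose sensitivity to noise has the optimal order on bounded classes of models (Theorem~\ref{thm:rate}). We then show that an airflow sensor, used with all three commands, removes the need for a drag model, and that it cannot take the place of vision. As in \cite{vb}, the agent is called a \emph{fly}.

\section{System Model}

Subscripts $1$ and $2$ denote the directions parallel and perpendicular to the body. Let $\phi$ be the orientation, $\omega=\dot\phi$ the turning rate, and $J$ the counterclockwise quarter turn. In world coordinates the ground velocity is $V$ and the wind is $W$, with direction $\zeta$. In the body frame these vectors are
\[
v=e^{-\phi J}V,\qquad w=e^{-\phi J}W(t).
\]
After mass and inertia are absorbed into the other parameters, the dynamics of \cite{vb} are
\begin{equation}\label{eq:dyn}
\dot v=-Mv+Cw+Bu,\qquad
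\dot\omega=-c_\phi\omega+\kappa u_1+\beta u_\phi,\qquad M=C+\omega J .
\end{equation}
The thrust commands $u=(u_1,u_2)$ and the yaw command $u_\phi$ are known, bounded and measurable on $[0,T]$. The matrices $C=\operatorname{diag}(c_1,c_2)$ and $B=\operatorname{diag}(b_1,b_2)$ have unknown positive diagonal entries. The real constants $c_\phi,\kappa,\beta$ are also unknown; $\kappa$ describes the torque produced by asymmetric wings. The wind $W$ is any smooth ($C^\infty$) function of time.

\subsection{Sensor measurements}

Let $\psi$ be the drift angle, a continuous choice of the argument of $v$. The only measurement is
\begin{equation}\label{eq:sensor}
h=g(\psi),
\end{equation}
where the \emph{tuning curve} $g$ is an unknown smooth function on an open interval, with $g'>0$. We consider only flights on which the reading is defined, so $v\ne0$ throughout. The visual sensor of \cite{vb} is the special case
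\begin{equation}\label{eq:affine}
g(\psi)=k_{s4}\tan\psi+k_{s5},\qquad k_{s4}>0 .
\end{equation}
Flights that cross its poles are covered by taking a continuous arctangent of the reading.

A \emph{model} is a choice of parameters, initial state, wind and tuning curve. A \emph{rival} is a second model, marked with tildes, that gives the same readings on $[0,T]$ under the same commands. It need not be close to the true model. The flight \emph{determines the wind direction} if, for every rival and every $t$, the vector $\tilde w(t)$ is a positive multiple of $w(t)$.

Multiplying $v$, $W$ and $B$ by one positive constant changes no angle, so the overall scale cannot be found. Our aim is to show that every rival satisfies
\begin{equation}\label{eq:goal}
\tilde v=\lambda v,\quad \tilde w=\lambda w,\quad \tilde\omega=\omega,\quad
\tilde C=C,\quad \tilde\kappa=\kappa,\qquad\text{where }\lambda=\tilde b_1/b_1>0 .
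\end{equation}
This determines the wind direction, and also the tuning curve at all visited angles. Suppose the uncalibrated compass $k_{s1}\phi$ of \cite{vb} is available too, with $k_{s1}\neq0$, and that $\omega\not\equiv0$. Its derivative $k_{s1}\omega$ then gives $k_{s1}$, hence $\phi$, and hence $\zeta$.

\section{Nonlinear Observability Analysis (along one flight)}

We include time in the state, $X=(v,\omega,\phi,t)$, and write $\dot X=f_0+u_1f_1+u_2f_2$. The wind and a smooth yaw command are part of $f_0$. Let $L_i$ be the Lie derivative along $f_i$, so that
\[
L_1=b_1\partial_{v_1}+\kappa\partial_\omega,\qquad L_2=b_2\partial_{v_2}.
\]
For a pair of models, $L_i$ acts on both sets of variables. We write $R\doteq R'$ when two functions of the state agree along the flight, on the time interval under discussion.

The classical theory \cite{hk} obtains iterated Lie derivatives of $h$ by comparing many inputs. A fly has only one trajectory, so we need inputs that expose all of these derivatives at once. This is the idea of a universal input \cite{sussmann,sw}. The elementary version below separates the vector fields by roughness, in the spirit of \cite{fs}.

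An input is \emph{nowhere smooth} if there is no open interval on which it equals a smooth function almost everywhere. A family of inputs \emph{switches densely} if
\[
u_i(t)=\bar u_i(t)+\sum_{k\ge1}\alpha_{ik}\mathbf 1_{\{t\ge t_{ik}\}},
\]
where each $\bar u_i$ is continuous, the $\alpha_{ik}$ are non-zero and absolutely summable, all the $t_{ik}$ are distinct, and each sequence $(t_{ik})_k$ is dense. Such inputs are nowhere smooth. They can be arbitrarily small perturbations of any continuous maneuver.

\begin{lemma}\label{lem:split}
Let $\dot X=f_0+\sum_i u_if_i$, and let $R\doteq0$ on an open interval. Then $L_iR\doteq0$ there for every $i$, including $i=0$, in each of these cases:
\begin{enumerate}
\item[(a)] there is one input, it is nowhere smooth, and $R,f_0,f_1$ are smooth;
\item[(b)] the inputs switch densely, $R$ is $C^1$, and the $f_i$ are continuous.
\end{enumerate}
\end{lemma}

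\begin{proof}
Along the flight, $L_0R+\sum_iu_iL_iR=0$ almost everywhere. By continuity it is enough to treat $i\geq1$.

(a) If $L_1R\ne0$ at some time, then nearby $u_1=-(L_0R/L_1R)(X)$ almost everywhere. So $X$ solves a smooth differential equation there and is smooth. Then $u_1$ equals a smooth function almost everywhere on an interval, a contradiction.

(b) Subtracting the one-sided limits at $t_{ik}$ gives $\alpha_{ik}L_iR(X(t_{ik}))=0$. These times are dense.
\end{proof}

For smooth data the lemma can be iterated. A rival therefore shares all iterated Lie derivatives of $h$ with the true model, at all times.

Finitely many of these derivatives can be approximated by a finite maneuver. For a word $I=i_1\cdots i_k$ in the letters $0,1,2$, put $L_I=L_{i_k}\cdots L_{i_1}$. A \emph{step input} is piecewise constant with finitely many pieces.

\begin{lemma}\label{lem:burst}
For each $n$ there are a step input $u^*:[0,1]\to[-1,1]^2$ and finitely many $s_j\in[0,1]$ with the following property. Apply the burst $u(t)=u^*((t-t_0)/\delta)$, and read $h$ at the times $t_0+\delta s_j$ with errors at most $\varepsilon$. Suppose the Lie derivatives of order $n+1$ are bounded by $\Lambda$ during the burst. Then linear combinations of the readings, independent of the model, give every $L_Ih(X(t_0))$ with $|I|\le n$ to within
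\[
O\big((\Lambda\delta^{n+1}+\varepsilon)\,\delta^{-|I|}\big).
\]
The implied constant depends only on $n$.
\end{lemma}

\begin{proof}
Put $u_0=1$, $E_\emptyset=1$ and $E_{iI}(s)=\int_0^su_iE_I$. The $E_I$ with $|I|\le n$ are the coordinates of a control-affine system in which $L_iE_{jI}=\delta_{ij}E_I$ and $L_iE_\emptyset=0$.

For a densely switching input they are linearly independent functions of $s$. Indeed, suppose $\sum\alpha_IE_I\doteq0$, and let $I$ be a longest word with $\alpha_I\ne0$. Applying $L_I$ by Lemma~\ref{lem:split} gives $\alpha_I=0$. We can therefore choose times $s_j$ that make the square matrix $[E_I(s_j)]$ invertible. Its entries are continuous in the $L^1$ norm of the input, so it remains invertible for a nearby step input $u^*$.

Applying the fundamental theorem of calculus $n+1$ times gives the truncated Chen--Fliess expansion \cite{fliess}
\[
h(X(t_0+\delta s_j))=\sum_{|I|\le n}\delta^{|I|}L_Ih(X(t_0))\,E_I(s_j)+O(\Lambda\delta^{n+1}).
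\]
Inverting the matrix proves the claim.
\end{proof}

\section{Analysis}

\subsection{Estimating wind direction using vision alone}

We first allow both thrusts, which leads to explicit formulas. We then remove lateral thrust, and finally return to the formulas to study noise.

\subsubsection{Forward and lateral thrust}

Express the velocity in motor units, $x=B^{-1}v$, and let $r=b_2/b_1$. Then $L_1=\partial_{x_1}+\kappa\partial_\omega$ and $L_2=\partial_{x_2}$. Define a vector $p$ and a matrix $H$ by
\[
p_i=L_ih,\qquad H_{ij}=L_iL_jh\qquad(i,j\in\{1,2\}).
\]
The entries of $H$ are among the cross terms omitted in \cite{vb}. They eliminate the tuning curve entirely.

\begin{lemma}\label{lem:euler}
For every tuning curve and every state with $v\neq0$, we have $p\neq0$, $p\cdot x=0$, and
\begin{equation}\label{eq:euler}
\det H=-|p|^2/|x|^2,\qquad x=-H^{-1}p .
\end{equation}
\end{lemma}

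\begin{proof}
The vector $p$ and matrix $H$ are the gradient and Hessian of $h$ in $x$, and $p\ne0$ because $g'\neq0$. Since $h$ is constant on rays, Euler's identity gives $p\cdot x=0$. Differentiating it gives $Hx=-p$. In the orthonormal basis $x/|x|,\,p/|p|$, the symmetric matrix $H$ thus has first column $(0,-|p|/|x|)$. This gives the determinant.
\end{proof}

\begin{theorem}\label{thm:two}
Let $u_\phi$ be smooth, let $u_1,u_2$ switch densely, and suppose $\omega\not\equiv0$. Then every rival satisfies \eqref{eq:goal}, and $\tilde B=\lambda B$. The vector $w/b_1$ is obtained from the first and second order Lie derivatives of $h$ along the flight, by explicit formulas and one linear system in five unknowns.
\end{theorem}

\begin{proof}
\emph{Step 1: quantities known at each instant.} Put $\xi=B^{-1}w$ and $F=L_0x$, so that
\begin{equation}\label{eq:F}
F_1=-c_1(x_1-\xi_1)+r\omega x_2,\qquad F_2=-c_2(x_2-\xi_2)-\omega x_1/r .
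\end{equation}
Lemma~\ref{lem:euler} gives $x$. It also shows that $p=\mu Jx$, with $\mu=p\cdot Jx/|x|^2\ne0$. Since $L_0p=HF$ and $L_0h=p\cdot F$, we can compute
\begin{equation}\label{eq:known}
F=H^{-1}L_0p,\qquad m_i:=\frac{L_iL_0h-L_0L_ih}{\mu}=Jx\cdot L_iF\quad(i=1,2).
\end{equation}
From \eqref{eq:F}, $L_1F=(-c_1+\kappa rx_2,\,-(\omega+\kappa x_1)/r)$ and $L_2F=(r\omega,\,-c_2)$. Hence
\begin{equation}\label{eq:m}
m_1=c_1x_2-\kappa rx_2^2-(\omega x_1+\kappa x_1^2)/r,\qquad m_2=-r\omega x_2-c_2x_1 .
\end{equation}

\emph{Step 2: the constants.} Eliminating $\omega$ from \eqref{eq:m} gives
\begin{equation}\label{eq:reg}
x_2m_1=\theta\cdot z,\qquad
\begin{aligned}
z&=(x_1m_2,\ x_1^2,\ x_2^2,\ x_1^2x_2,\ x_2^3),\\
\theta&=(r^{-2},\ c_2r^{-2},\ c_1,\ -\kappa/r,\ -\kappa r).
\end{aligned}
\end{equation}
We claim that the components of $z$ are linearly independent functions of time. By \eqref{eq:m}, a dependence would give a non-trivial relation
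\[
\alpha_0x_1^2+x_1(\alpha_1\omega+\alpha_2x_1)x_2+\alpha_3x_2^2+\alpha_4x_2^3\doteq0 .
\]
Applying $L_2=\partial_{x_2}$ up to three times shows that the coefficient of each power of $x_2$ vanishes along the flight. Since $L_1x_1=1$, the function $x_1$ vanishes on no interval. So $\alpha_0=\alpha_3=\alpha_4=0$ and $\alpha_1\omega+\alpha_2x_1\doteq0$. Applying $L_2L_0$ to the last relation gives $\alpha_2r\omega\doteq0$. Thus $\alpha_2=0$, and then $\alpha_1=0$, which proves the claim. For later use, note that this argument needs only $W\in C^1$.

It follows that \eqref{eq:reg} determines $\theta$, and with it $r,c_1,c_2,\kappa$.

\emph{Step 3: the turning rate and the wind.} Equations \eqref{eq:m} and \eqref{eq:F} can be rearranged as
\begin{align}
\omega x&=\big(r(c_1x_2-m_1)-\kappa(x_1^2+r^2x_2^2),\ -(m_2+c_2x_1)/r\big),\label{eq:omega}\\
w/b_1&=\big(x_1+(F_1-r\omega x_2)/c_1,\ \ rx_2+(rF_2+\omega x_1)/c_2\big).\label{eq:wind}
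\end{align}
The scalar product of \eqref{eq:omega} with $x/|x|^2$ gives $\omega$. Then \eqref{eq:wind} gives $w/b_1$, while $v/b_1=(x_1,rx_2)$. By Lemma~\ref{lem:split}, a rival supplies the same data to all these formulas.
\end{proof}

\subsubsection{Forward thrust alone}

Without lateral thrust, only one entry of $H$ is available. The missing information comes from turning, which converts forward velocity into lateral velocity.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:dyn}--\eqref{eq:sensor} with $u_2=0$ and with $u_\phi$ real-analytic on $[0,T]$, for example $u_\phi=0$.
\begin{enumerate}
\item[(i)] If $u_1$ is nowhere smooth and $\omega$ is not constant on $[0,T]$, then every rival satisfies \eqref{eq:goal}. In particular, the flight determines the wind direction.
\item[(ii)] If either condition in (i) fails, and $w_2\not\equiv0$, then the flight does not determine the wind direction.
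\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
Rescale the two models so that $b_1=\tilde b_1=1$. We use Lemma~\ref{lem:split}(a) for the pair, with
\[
L_1=\partial_{v_1}+\kappa\partial_\omega+\partial_{\tilde v_1}+\tilde\kappa\partial_{\tilde\omega}.
\]

\emph{Step 1: two non-degeneracy facts.} First, $\omega$ is constant on no interval. If $\kappa\ne0$, constancy would make $u_1$ smooth there by \eqref{eq:dyn}. If $\kappa=0$, then $\omega$ is analytic and would be constant everywhere.

Second, let $\Psi(\phi,\tilde\phi,t)$ be smooth. Assume either that $\Psi$ is constant, or that $\tilde\kappa$ is a multiple of $\kappa$. Then
\begin{equation}\label{eq:star}
v_2\doteq\Psi\quad\text{holds on no interval.}
\end{equation}
To see this, note that $L_0v_2=-\omega v_1-c_2v_2+c_2w_2$. Applying $L_1L_0$ to $v_2\doteq\Psi$ would give
\[
-\omega-\kappa v_1\doteq\kappa\,\partial_\phi\Psi+\tilde\kappa\,\partial_{\tilde\phi}\Psi .
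\]
A further $L_1$ gives $\kappa=0$. The right side then vanishes by the assumption, so $\omega\doteq0$, a contradiction.

In particular, the times at which $v_2\ne0$ form a dense open set. By continuity it suffices to prove \eqref{eq:goal} on an arbitrary open interval of such times. Fix one.

\emph{Step 2: the two velocities are linearly related.} We have $L_1h=-g'(\psi)v_2/|v|^2$ and $L_1h\doteq L_1\tilde h$. So $\tilde v_2\ne0$ on the interval as well. Put $q=v_1/v_2$ and $\tilde q=\tilde v_1/\tilde v_2$. Each reading is a smooth function of the corresponding ratio, with negative derivative. Therefore $\tilde q\doteq\Theta(q)$ for a smooth function $\Theta$, defined near the range of $q$, with $\Theta'>0$. Applying $L_1$ twice gives
\[
1/\tilde v_2\doteq\Theta'(q)/v_2,\qquad 0\doteq\Theta''(q)/v_2^2 .
\]
By the second identity, $\Theta'(q)$ and $\Theta(q)-q\Theta'(q)$ are constant in time. Call these constants $1/d$ and $s/d$. Then $\tilde v_2\doteq dv_2$ and $\tilde q\doteq(q+s)/d$, that is,
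\begin{equation}\label{eq:A}
\tilde v\doteq Av,\qquad A=\begin{pmatrix}1&s\\0&d\end{pmatrix},\qquad d>0 .
\end{equation}

\emph{Step 3: the dynamics force $A$ to be the identity.} Applying $L_0$ to \eqref{eq:A} gives
\begin{equation}\label{eq:N}
Nv\doteq\Phi:=ACw-\tilde C\tilde w,
\end{equation}
where $\Phi$ is a smooth function of $(\phi,\tilde\phi,t)$, and
\begin{equation}\label{eq:Nmat}
N=AM-\tilde MA=\begin{pmatrix}
c_1-\tilde c_1+s\omega & s(c_2-\tilde c_1)-\omega+d\tilde\omega\\
d\omega-\tilde\omega & d(c_2-\tilde c_2)-s\tilde\omega
\end{pmatrix}.
\end{equation}
The matrix
\[
N'=L_1N=\begin{pmatrix}s\kappa&d\tilde\kappa-\kappa\\ d\kappa-\tilde\kappa&-s\tilde\kappa\end{pmatrix}
\]
is constant. Let $e_1=(1,0)$. Applying $L_1$ once and twice to \eqref{eq:N} gives $Ne_1+N'v\doteq0$ and $2N'e_1=0$. The second equation says that $s\kappa=0$ and $\tilde\kappa=d\kappa$. So \eqref{eq:star} now applies to every smooth $\Psi$. The first equation becomes
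\begin{equation}\label{eq:col}
\tilde\omega\doteq d\omega,\qquad c_1-\tilde c_1+s\omega+(d^2-1)\kappa v_2\doteq0 .
\end{equation}

Suppose $\kappa\ne0$. Then $s=0$. Since $v_2$ is not constant, by \eqref{eq:star}, equation \eqref{eq:col} gives $d=1$ and $\tilde c_1=c_1$.

Suppose $\kappa=0$. Since $\omega$ is not constant, \eqref{eq:col} gives $s=0$ and $\tilde c_1=c_1$. The first row of \eqref{eq:N} is then $(d^2-1)\omega v_2\doteq\Phi_1$. Here $\omega$ is a smooth function of $t$, and it is non-zero on some subinterval. If $d\ne1$, dividing by $(d^2-1)\omega(t)$ contradicts \eqref{eq:star}. So again $d=1$.

In both cases $\tilde v\doteq v$, $\tilde\omega\doteq\omega$ and $\tilde\kappa=\kappa$. The second row of \eqref{eq:N} reads $(c_2-\tilde c_2)v_2\doteq\Phi_2$, so \eqref{eq:star} gives $\tilde c_2=c_2$. Thus $N\doteq0$, and \eqref{eq:N} gives $\tilde w\doteq w$.
\end{proof}

\begin{proof}[Proof of (ii)]
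We construct rivals. Parameters that are not mentioned are unchanged.

\emph{Case 1: $u_1$ is smooth on an open interval.} Then $v$ and $\phi$ are smooth there. Choose a smooth function $\eta$ with compact support in that interval, and set
\[
\tilde v=e^{\eta}v,\qquad \tilde w=w+C^{-1}\Big(\frac{d}{dt}+M\Big)(\tilde v-v).
\]
The wind $e^{\phi J}\tilde w$ is smooth, \eqref{eq:dyn} holds, and the drift angle is unchanged. At a time $t_0$ in the interval with $\eta(t_0)=0$, we have $\tilde w=w+\dot\eta\,C^{-1}v$. As $\dot\eta(t_0)$ varies, this vector covers a whole line, which is not contained in a ray.

In the remaining cases $u_1$ is nowhere smooth and $\omega$ is constant. Hence $\kappa=0$ and $w$ is smooth. Fix $t_0$ with $w_2(t_0)\ne0$. Any change $\tilde v=Av$ of the form \eqref{eq:A} can be hidden from the sensor, by composing $g$ with the increasing map that $A^{-1}$ induces on angles.

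\emph{Case 2: $\omega\neq0$.} For small $s$ take
\[
d=\sqrt{1+s(c_1-c_2)/\omega+s^2},\quad \tilde c_1=c_1+s\omega,\quad \tilde c_2=c_2-s\omega,\quad
\tilde\omega=d\omega,\quad\tilde\beta=d\beta .
\]
Then $N=0$ in \eqref{eq:Nmat}. Since $Ae_1=e_1$, the choices $\tilde v=Av$ and $\tilde w=\tilde C^{-1}ACw$ define a rival. If $\tilde w(t_0)$ were parallel to $w(t_0)$ for all small $s$, then at $t_0$
\[
(c_1w_1+sc_2w_2)(c_2-s\omega)=d\,c_2w_1(c_1+s\omega).
\]
Squaring gives a polynomial identity in $s$. At $s=c_2/\omega$ the left side vanishes, while $d^2=1+c_1c_2/\omega^2>0$. So $w_1(t_0)=0$. The identity then forces $w_2(t_0)=0$, a contradiction.

\emph{Case 3: $\omega=0$.} Now $v_2$ is smooth. Put $\ell=v_2+\dot v_2/c_1$. For each $s$, a rival is given by
\[
\tilde c_2=c_1,\qquad \tilde v=(v_1+sv_2,\ v_2),\qquad \tilde w=(w_1+s\ell,\ \ell).
\]
If $\ell(t_0)\ne0$, the direction of $\tilde w(t_0)$ varies with $s$. If $\ell(t_0)=0$, then $\tilde w_2(t_0)=0$, whereas $w_2(t_0)\neq0$.
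\end{proof}

Roughness is needed because an unrestricted wind can imitate a smooth thrust. The next result gives two versions that use ordinary inputs. Part (a) is global observability in the sense used in \cite{vb}, where all inputs may be compared. Part (b) concerns a single flight in a parametric family.

\begin{corollary}\label{cor:param}
Let $u_2=0$ and let $u_\phi$ be constant. Assume that $\kappa\ne0$ or that $\omega$ is not constant.
\begin{enumerate}
\item[(a)] If a second model gives the same readings on some interval $[0,T']$ for every step input with $|u_1|\le1$, then \eqref{eq:goal} holds at $t=0$.
\item[(b)] Consider only models with the sensor \eqref{eq:affine}, finite readings, and $W=\varpi(\cos\zeta,\sin\zeta)$ with $\dot\varpi,\dot\zeta$ constant. Let
\[
u_1(t)=\bar u+\sum_{k=1}^{31}\alpha_k\sin(\nu_kt),
\]
where $\bar u\in\R$, the $\alpha_k$ are non-zero rationals, and $\nu_k$ is the square root of the $k$th prime. Then every rival in this family satisfies \eqref{eq:goal} throughout the flight.
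\end{enumerate}
\end{corollary}

\begin{proof}
(a) Shrink $T'$ so that both readings are defined for every measurable input with $|u_1|\le1$. Solutions depend continuously on the input in $L^1$. So the readings also agree for a nowhere smooth input. For that input $\omega$ is not constant on $[0,T']$: this is automatic if $\kappa\ne0$, and if $\kappa=0$ then $\omega$ is analytic and independent of $u_1$. Apply Theorem~\ref{thm:main}(i).

(b) Describe a model by the sixteen coordinates
\[
v_1,\ v_2,\ \omega,\ \varpi,\ \dot\varpi,\ \dot\zeta,\ \cos(\zeta-\phi),\ \sin(\zeta-\phi),\
c_1,\ c_2,\ c_\phi,\ b_1,\ \kappa,\ \beta u_\phi,\ k_{s4},\ k_{s5}.
\]
They satisfy one algebraic relation. At each time, the coordinates of a pair of models therefore generate a field $\mathbb F_t$ of transcendence degree at most $30$ over $\Q$. The vector fields are polynomial and $h$ is rational, with coefficients in $\Q$.

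Let $R$ be $h-\tilde h$ or one of its iterated Lie derivatives, and suppose $R\doteq0$. If $L_1R\ne0$ at some time, then $u_1\doteq-L_0R/L_1R$ on an interval. Repeated differentiation shows that every derivative of $u_1$ at a time $t$ in that interval lies in $\mathbb F_t$. Choose $t$ rational and non-zero. The derivatives of orders $2,4,\dots,62$ form a Vandermonde system, which shows that all $31$ numbers $\sin(\nu_kt)$ are algebraic over $\mathbb F_t$. So are the numbers $e^{i\nu_kt}$.

The Lindemann--Weierstrass theorem \cite{baker} states that exponentials of $\Q$-linearly independent algebraic numbers are algebraically independent. This contradicts the bound of $30$. Thus $L_1R\doteq0$, and then $L_0R\doteq0$.

By induction, $h-\tilde h$ and all its iterated Lie derivatives vanish at every time $t_0$ of the flight. By analyticity they continue to vanish under any constant input applied from $t_0$, and hence under any step input. Apply (a) with $t_0$ as the initial time.
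\end{proof}

With $u_\phi=0$ and rotational drag $c_\phi>0$, the hypothesis of the corollary holds at \emph{every} state with $v\ne0$ and $\omega\neq0$. Adding the compass, part (a) thus contains the uncalibrated vision result of \cite{vb} in global form, without the airflow sensor or lateral thrust.

\subsubsection{Noisy measurements}

Fix $n\ge1$ and $K\ge2$. Let $\mathcal M_n$ be the class of models in which $g$ is defined on $\R$ and
\begin{gather*}
b_i,\ c_i,\ |v(0)|,\ |\omega(0)|,\ |W(t)|\in[1/K,K],\qquad |c_\phi|,\ |\kappa|\le K,\qquad g'\ge1/K,\\
|W^{(j)}|\le K\quad(1\le j\le n),\qquad |g^{(j)}|\le K\quad(1\le j\le n+1).
\end{gather*}
We take $u_\phi=0$ and $|u_1|,|u_2|\le1$. In world coordinates,
\begin{equation}\label{eq:world}
\dot V=-e^{\phi J}Ce^{-\phi J}(V-W)+e^{\phi J}Bu .
\end{equation}
So there is $T_0(K)>0$ such that $|V(t)-V(0)|\le1/(2K)$ on $[0,T_0]$ for all these models and inputs. Fix $T\le T_0$ and a target time $t_*\in[0,T)$.

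A \emph{strategy} is a deterministic rule that chooses the thrusts, possibly from past readings, and at time $T$ estimates the direction of $w(t_*)$. It may use the whole continuous record, but each reading carries an arbitrary error of size at most $\varepsilon$. Let $\mathcal E_n(\varepsilon)$ be the infimum over strategies of the worst angular error over $\mathcal M_n$ and over the noise.

\begin{theorem}\label{thm:rate}
There are positive constants $K_1,K_2$, depending only on $n,K,T,t_*$, such that for all small $\varepsilon>0$
\[
K_1\,\varepsilon^{(n-1)/(n+1)}\le\mathcal E_n(\varepsilon)\le K_2\,\varepsilon^{(n-1)/(n+1)} .
\]
The upper bound is attained with an open-loop step input, and the numbers of steps and samples are bounded independently of $\varepsilon$. The lower bound holds even if $g$, $B$ and $\phi(t)$ are known exactly.
\end{theorem}

\begin{proof}
Put $\delta=\varepsilon^{1/(n+1)}$.

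\emph{Upper bound.} The case $n=1$ is trivial, so let $n\ge2$. Let $\mathcal P$ be the set of allowed values of $(B,C,c_\phi,\kappa)$, initial states (with $\phi$ modulo $2\pi$) and winds, closed in the $C^1$ topology for the wind. It is compact by the Arzel\`a--Ascoli theorem.

Fix a densely switching input bounded by $1$. The vector $z$ defined by \eqref{eq:m} and \eqref{eq:reg} is continuous on $\mathcal P\times[0,T]$ and does not involve $g$. By Step 2 of Theorem~\ref{thm:two}, each point of $\mathcal P$ admits five times in $(0,T)$ at which the values of $z$ span $\R^5$. The same times work in a neighborhood of that point. Compactness gives one finite set of times $t_j$ and a number $\sigma>0$ such that
\[
G=\sum_jz(t_j)z(t_j)^{\mathsf T}
\]
has least eigenvalue at least $2\sigma$ on all of $\mathcal P$.

By Gr\"onwall's inequality, trajectories depend continuously on the input in $L^1$, uniformly on $\mathcal P$. Replace the input by a sufficiently close step input, chosen independently of $\varepsilon$. Then overwrite it with a burst of length $\delta$ from Lemma~\ref{lem:burst}, starting at each $t_j$ and at $t_*$. For small $\delta$, bursts at distinct times are disjoint and lie in $[0,T]$, and the least eigenvalue of $G$ is still at least $\sigma$.

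Since $h$ does not depend on $t$, its Lie derivatives of order $n+1$ involve at most $n$ derivatives of $W$ and $n+1$ derivatives of $g$. They are therefore uniformly bounded. Lemma~\ref{lem:burst} gives all Lie derivatives of orders one and two, at each $t_j$ and at $t_*$, with error
\[
O\big((\delta^{n+1}+\varepsilon)/\delta^2\big)=O(\delta^{n-1}).
\]
Insert these estimates in \eqref{eq:euler} and \eqref{eq:known}. Solve \eqref{eq:reg} by least squares at the times $t_j$. Then evaluate \eqref{eq:omega} and \eqref{eq:wind} at $t_*$.

On exact data this procedure returns $w(t_*)/b_1$. The exact data are uniformly bounded. Moreover $|\det H|$, $|x|$, $|\mu|$, $\det G$, $\theta_1$, $c_1$, $c_2$ and $|w|/b_1$ are uniformly bounded away from zero. So the estimated direction is a uniformly Lipschitz function of the data near their exact values, and its error is $O(\delta^{n-1})$.

\emph{Lower bound.} We exhibit two models that the noise makes indistinguishable. In the first, $b_i=c_i=c_\phi=1$, $\kappa=0$, $\omega(0)=1$ and $g(\psi)=\psi$. Its wind is a constant unit vector $W_0$, and $V(0)$ is a unit vector perpendicular to $W_0$. Run a given strategy on this model without noise, and let $u$ be the resulting input. Then
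\[
\dot V=-(V-W_0)+e^{\phi J}u,
\]
so $V$ has a Lipschitz constant that does not depend on the strategy.

Extend $V$ continuously by constants outside $[0,T]$. Let $\chi$ be a smooth even probability density supported in $[-1,1]$. Put $\chi_\delta(t)=\chi(t/\delta)/\delta$ and $\bar V=V*\chi_\delta$. For a small constant $\rho_0>0$, let $\rho=\rho_0\delta^{n-1}$. The second model differs from the first only in its drag and wind:
\[
\tilde c_1=\tilde c_2=\tilde c:=\frac1{1-\rho},\qquad \tilde W=(1-\rho)W_0+\rho\bar V .
\]
We have $|\bar V^{(j)}|=O(\delta^{1-j})$ for $j\geq1$. So this model belongs to $\mathcal M_n$ when $\rho_0$ is small.

Under the same input $u$, the orientations agree, and $\Delta=\tilde V-V$ satisfies
\[
\dot\Delta=-\tilde c\,\Delta-\tilde c\rho\,(V-\bar V),\qquad\Delta(0)=0 .
\]
Let $P$ be a primitive of $V$, and put $Q=P-P*\chi_\delta$. Then $\dot Q=V-\bar V$. Since $V$ is Lipschitz and $\chi$ is even, Taylor's formula gives $\|Q\|_\infty=O(\delta^2)$. Integration by parts yields
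\[
|\Delta(t)|=\tilde c\rho\,\Big|\int_0^te^{-\tilde c(t-s)}\dot Q(s)\,ds\Big|\le2\tilde c\rho\|Q\|_\infty=O(\rho_0\varepsilon).
\]
As $|V|\ge3/4$, the two drift angles differ by at most $\varepsilon$ when $\rho_0$ is small. Admissible noise thus makes the second record identical to the first. The strategy then issues the same commands and returns the same estimate.

Finally, $|\bar V(t_*)-V(0)|\le1/4$. So the component of $\tilde W(t_*)$ perpendicular to $W_0$ has size at least $3\rho/4$, while $|\tilde W|\le2$. The two wind directions differ by at least $3\rho/8$. The error in one of the two models is therefore at least $3\rho_0\delta^{n-1}/16$. The models share $g$, $B$ and $\phi$.
\end{proof}

For $n=1$ the error does not tend to zero. A bound on the wind's rate of change alone is not enough for stable estimation, because a wind that follows the fly can imitate a change in drag.

\begin{table}[H]
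\centering\small
\caption{Conditions for finding the body-frame wind direction with linear drag, uncalibrated body and motor parameters, and non-zero ground speed. The yaw command is smooth in Theorem~\ref{thm:two} and analytic in Theorem~\ref{thm:main}.}
\begin{tabular}{llll}
\toprule
 & Ref.~\cite{vb} & Theorem~\ref{thm:two} & Theorem~\ref{thm:main}\\
\midrule
Sensors & vision, airflow, $\phi$ or $\omega$ & vision & vision\\
Tuning curve & affine in the tangent & smooth, $g'>0$ & smooth, $g'>0$\\
Thrust & forward and lateral & forward and lateral & forward\\
Input & rank test over inputs & densely switching & nowhere smooth\\
Turning & $\omega\ne0$ & $\omega\not\equiv0$ & $\omega$ not constant\\
Conclusion & local, generic states & global, explicit & global\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Estimating wind direction when airspeed is also sensed}

So far, the wind has been detected through its linear drag. An airflow sensor makes that assumption unnecessary. Let $a=v-w$ be the air velocity. Add the reading $h_a=g_a(\arg a)$, where $g_a$ is a second unknown tuning curve and $a\ne0$. Replace the first equation of \eqref{eq:dyn} by
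\[
\dot v=-\omega Jv+D(v,\phi,t)+Bu,
\]
where the force $D$ is an arbitrary unknown smooth function. This includes zero drag and, where $a\neq0$, quadratic drag.

\begin{proposition}\label{prop:air}
In this system, suppose $\beta\ne0$ and let $u_1,u_2,u_\phi$ switch densely. Then the readings $h$ and $h_a$ determine $w/b_1$ throughout the flight.
\end{proposition}

\begin{proof}
Remove $u_\phi$ from $f_0$ and treat it as a third input, with $L_3=\beta\partial_\omega$. Since $L_1\xi=L_2\xi=0$, Lemma~\ref{lem:euler} applies to $h_a$ with $x-\xi$ in place of $x$. By Lemma~\ref{lem:split}, a rival shares $x$ and $\xi$ with the true model, together with their iterated Lie derivatives. For any $D$ we have $L_3L_0x=\beta(rx_2,-x_1/r)$. Hence
\[
L_2L_3L_0x_1=\beta r,\qquad L_1L_3L_0x_2=-\beta/r .
\]
These determine $r>0$, and $w/b_1=(\xi_1,r\xi_2)$.
\end{proof}

Neither the visual sensor nor the remaining thrust in Theorem~\ref{thm:main} can be dropped.

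\begin{proposition}\label{prop:min}
For the dynamics \eqref{eq:dyn}, the wind direction is not determined in either of these situations:
\begin{enumerate}
\item[(a)] the commands are arbitrary, and the measurements are functions of $\phi$, $\omega$, $a$ and the inertial acceleration $e^{-\phi J}\dot V$;
\item[(b)] $u_1=u_2=0$, $W\not\equiv0$, and the measurements are $\phi$, $h$ and $h_a$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) This is Galilean invariance. Adding the same constant vector to $V$ and $W$ preserves \eqref{eq:world} and all the listed quantities.

(b) Replace $(v,W)$ by $(-v,-W)$, and shift the argument of each tuning curve by $\pi$.
\end{proof}

The acceleration sensor considered in \cite{vb} reads the direction of $\dot v=e^{-\phi J}\dot V-\omega Jv$. Because of the last term, it is not covered by part (a). A sensor of inertial acceleration alone is covered.

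\section{Discussion}

In planar flight with linear drag, one uncalibrated visual angle carries enough information to recover the body-frame wind history up to a single scale factor. Changes in thrust separate the fly's velocity from its tuning curve, up to a linear distortion. Turning removes the distortion, and the drag then reveals the wind. The other two sensors of \cite{vb} have narrower roles. The compass supplies a world frame, and the airflow sensor frees the estimate from the drag model.

Theorem~\ref{thm:main} also refines the suggestion in \cite{vb} that zigzagging helps flow estimation. With vision and forward thrust alone, a steady turn is not enough, except when the wind stays on the body axis. The turning rate has to change. With lateral thrust as well, Theorem~\ref{thm:two} shows that a steady turn suffices.

The estimator in Theorem~\ref{thm:rate} needs no initial guess, and no feedback strategy improves the order of its error. We have not evaluated its constants or tested it on flight data, and they may be large. The optimal rate is proved only when both thrusts are available. The corresponding rate for forward thrust alone, and the extension to three dimensions, are not settled here.

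\end{document}
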